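\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}_r}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Agr}{\operatorname{Agr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Replicability for Adversarially Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

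\begin{document}
\maketitle

\begin{abstract}
Halfspaces with margin $\gamma$ can be learned replicably from a number of examples that does not depend on the dimension $d$. The same is true of learning them robustly to adversarial perturbations. We show that the two guarantees together require a sample size linear in $d$, even for learners that output arbitrary nonlinear classifiers. For attack radius $r\le0.9\gamma$, robust error $\alpha$ and replicability parameter $\rho$, the sample complexity is $\Theta(r^2d/(\alpha\gamma^4\rho^2))$ as soon as $d\ge10/\gamma^2$ and $r^2d\ge\log(1/\alpha)$. We also obtain matching bounds as $r$ approaches $\gamma$, and for $\ell_p$ attacks with $2\le p<\infty$. Below the critical sample size, the probability that two runs agree on a robust classifier is exponentially small, and we find the order of the exponent. Finally, the same method determines the sample complexity of robust learning under local differential privacy with arbitrary interaction.
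\end{abstract}

\section{Introduction}

A learning algorithm is \emph{replicable} \citep{ilps} if two runs on independent samples, made with the same random seed, usually return exactly the same model. A classifier is \emph{adversarially robust} if its predictions on typical inputs survive small worst-case perturbations \citep{szegedy}. Halfspaces with margin $\gamma$ are a basic test case for both requirements, and either one alone can be met with a sample size independent of the dimension $d$. For robustness this is classical margin theory. For replicability it was proved by \citet{kklvz}, whose learners round a separator inside a random low-dimensional subspace. That step preserves the signs of most predictions, but the resulting separator can have a far smaller margin in the original space. To our knowledge, it has remained open whether some other replicable learner, perhaps a nonlinear one, keeps the margin at a dimension-free cost, and what the cost is if not.

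The closest known results concern privacy. \citet{gkmn} showed that a robust and approximately differentially private learner needs $\Omega(\sqrt d/\gamma)$ examples if it must output a halfspace. They also showed that $\tilde O(\sqrt d/\gamma)$ examples suffice. Replicable learners can be made private at a logarithmic overhead \citep{bun}, so the lower bound transfers to replicable learners that output halfspaces. It says nothing about other learners, and in view of the upper bound, no argument along this route can give more than $\tilde O(\sqrt d/\gamma)$.

We settle the question directly. At radius $\gamma/2$ the answer is $\Theta(d/\gamma^2)$, whatever form the classifier takes.

\paragraph{Main contribution.} Write $r$ for the attack radius, $\alpha$ for the robust error, and $\rho$ for the probability that two runs differ.
\begin{itemize}
\item For $r\le0.9\gamma$, every replicable robust learner needs $\Omega((1+r^2d)/(\alpha\gamma^4\rho^2))$ examples. A learner that outputs halfspaces matches this with $\log(1/\alpha)$ in place of the term $1$. For $\gamma/10\le r<\gamma$ the sample complexity is $\Theta(d/(\alpha\gamma(\gamma-r)\rho^2))$, with no logarithmic loss (Theorem~\ref{thm:main}).
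\item With fewer examples, the probability that two runs agree on a robust classifier decays exponentially in the factor by which the sample falls short (Theorem~\ref{thm:agree}).
\item The linear dependence on $d$ persists for $\ell_p$ attacks with $2\le p<\infty$ (Theorem~\ref{thm:lp}). For $r\le0.9\gamma$, the Euclidean bounds also hold for $\varepsilon$-locally private learning, with $\alpha\rho^2$ replaced by $\alpha^2\varepsilon^2$ (Theorem~\ref{thm:ldp}).
\end{itemize}
Two observations drive the proofs.
\begin{itemize}
\item We construct exactly separable distributions, indexed by a unit vector, whose Fisher information is finite. The set of indices on which any one classifier is robust lies far from its own reflection. It therefore has exponentially small measure.
\item A soft-margin separator has variance $O(1/(\alpha n))$ on every distribution, so Gaussian noise can hide its dependence on the sample. Noise of scale $s$ moves a prediction by about $s$ but has norm about $s\sqrt d$. Accuracy is sensitive only to the first quantity, while robustness is sensitive to both.
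\end{itemize}

\section{Related works}

\paragraph{Replicability.}
\citet{ilps} gave replicable learners for large-margin halfspaces with polynomial dependence on $d$. \citet{kklvz} removed this dependence. Their most sample-efficient learner uses $\tilde O(1/(\alpha\gamma^4\rho^2))$ examples and has no robustness guarantee. \citet{bun} and \citet{kkmv} obtain replicability from statistical closeness by correlated sampling, as we do. The use of isoperimetry to prove replicability lower bounds is due to \citet{hikly}, who applied it to mean estimation. \citet{larsen} prove a superlinear lower bound for realizable PAC learning, and point out that arguments based on biased coins do not carry over directly to that setting. \citet{blondal} study the list sizes needed for large-margin halfspaces when the sample size is unrestricted.

\paragraph{Adversarial robustness.}
Our hard distributions modify the two-Gaussian model of \citet{schmidt}. To handle arbitrary classifiers we use a translation argument, as in \citet{bhagoji}. The pure differential privacy lower bound $\Omega(d/\varepsilon)$ of \citet{gkmn}, proved at $r=0.9\gamma$, also compares a distribution with the reflection of another.

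\paragraph{Local privacy.}
Large-margin halfspaces can be learned with statistical queries, and hence with local privacy, at a dimension-free cost \citep{fgv}. For robust learning, the bound $\Omega(d/\varepsilon)$ just mentioned applies to local protocols too. We sharpen it to $\Theta(d/(\alpha\gamma\varepsilon)^2)$ for large $d$ and extend it to small radii. The proof uses the Fisher information method of \citet{barnes} and the logarithmic Sobolev bound on mutual information of \citet{aras}.

Compared with these works, we (i) prove a lower bound linear in $d$ for replicable robust learning, (ii) place no restriction on the output classifier, and (iii) match the bound jointly in dimension, margin, radius, error and replicability.

\section{Preliminaries}

\textbf{Notation.} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. An unmarked norm is Euclidean. The standard Gaussian density, in any dimension, is $\varphi$, and $\Phi$ is the univariate distribution function. On the unit sphere $\Sp\subset\R^m$, we write $\sigma$ for the uniform probability measure, $\dist$ for geodesic distance, and $A^t$ for the open $t$-neighborhood of $A$. Classifiers are Borel, and all events that we attach to a learner are assumed measurable.

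\subsection{Margin and robust risk}

Examples $(x,y)$ have $x\in\R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. A distribution $P$ has \emph{margin} $\gamma$ if some $w^*$ with $\|w^*\|\le1$ satisfies $y\ip{w^*}{x}\ge\gamma$ almost surely. The \emph{robust risk} of $h:\R^d\to\{\pm1\}$ is
\[
\risk(h;P)=P\bigl(h(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|\le r\bigr).
\]
For the halfspace $h_w=\sign\ip{w}{\cdot}$ we have $\risk(h_w;P)\le P(y\ip wx\le r\|w\|)$.

\subsection{Performance measures}

A learner maps a sample $S$ of size $n$ and an independent random seed $\omega$ to a classifier $A(S;\omega)$. Let $S,S'\sim P^n$ be independent. The learner is \emph{accurate} if
\[
\Prob\bigl(\risk(A(S;\omega);P)\le\alpha\bigr)\ge3/4\quad\text{for every $P$ with margin $\gamma$},
\]
and it is \emph{$\rho$-replicable} if
\[
\Prob\bigl(A(S;\omega)\ne A(S';\omega)\bigr)\le\rho\quad\text{for every }P.
\]
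Let $n^{\rm rep}$ be the least $n$ for which some learner has both properties. Our lower bounds use replicability only on distributions with margin $\gamma$.

\subsection{Complexity parameters}

The bounds are expressed through
\[
k=\frac1{\gamma(\gamma-r)},\qquad \theta=\min\{r^2,1/k\},\qquad D=1+\theta d,\qquad D_\alpha=D+\log(1/\alpha).
\]
We work in the range where the margin is the relevant measure of complexity.

\begin{condition}\label{cond}
$0\le r<\gamma\le1/10$, \ $0<\alpha\le1/20$, \ and $d\ge k$.
\end{condition}

Under this condition, $r\le0.9\gamma$ gives $k\asymp\gamma^{-2}$ and $D\asymp1+r^2d$, while $r\ge\gamma/10$ gives $D\asymp d/k$.

\section{Main results for replicable learning}

\subsection{Sample complexity}

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0\in(0,1/100]$ such that, under Condition~\ref{cond} and for $0<\rho\le\rho_0$,
\[
c\,\frac{k^2D}{\alpha\rho^2}\ \le\ n^{\rm rep}\ \le\ C\,\frac{k^2\min\{D_\alpha,\,d/k\}}{\alpha\rho^2}.
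\]
The upper bound is attained by learners that output halfspaces.
\end{theorem}

The two sides agree up to constants if $r\ge\gamma/10$, if $D\ge\log(1/\alpha)$, or if $\alpha$ is constant. In all other cases they differ by a factor of at most $C\log(1/\alpha)$. Without replicability, $O(k/\alpha)$ examples suffice by Proposition~\ref{prop:hull}(b). Thus, at any radius comparable to the margin, replicability multiplies this sample size by $d/\rho^2$.

\begin{remark}
Solving for the radius, an accurate replicable learner with $r\le0.9\gamma$ must satisfy $r\le C\gamma^2\rho\sqrt{\alpha n/d}$. A dimension-free learner can therefore guarantee only a radius of order $d^{-1/2}$, although the target is robust at every radius below $\gamma$.
\end{remark}

\begin{remark}
At $r=0.9\gamma$ and constant $\alpha,\rho$, the sample complexity $\Theta(d/\gamma^2)$ is, up to logarithms, the square of the private upper bound of \citet{gkmn}. The quadratic overhead in the general conversion from privacy to replicability \citep{bun} is thus unavoidable for this realizable problem.
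\end{remark}

\subsection{Agreement below the critical sample size}

One might hope that a smaller sample still gives agreement with modest probability. Define
\[
\Agr(n)=\sup_A\ \inf_{P\text{ with margin }\gamma}\ \Prob\bigl(A(S;\omega)=A(S';\omega)\text{ and }\risk(A(S;\omega);P)\le\alpha\bigr),
\]
where the supremum is over all learners that use $n$ examples.

\begin{theorem}\label{thm:agree}
Assume Condition~\ref{cond}, $d\ge k\log k$, and $n\ge C_1k\sqrt D/\alpha$ for a large enough absolute constant $C_1$. Then
\[
\frac1{40}\exp\Bigl(-C\,\frac{k^2D_\alpha}{\alpha n}\Bigr)\ \le\ \Agr(n)\ \le\ 6\exp\Bigl(-c\,\frac{k^2D}{\alpha n}\Bigr).
\]
\end{theorem}

\begin{remark}
Suppose that for every $P$ with margin $\gamma$, the output lies with probability at least $1/2$ in a list of $\ell$ classifiers of robust risk at most $\alpha$. Then $\Agr(n)\ge1/(4\ell)$ by Cauchy--Schwarz. So in the range of Theorem~\ref{thm:agree}, such lists have size at least $\exp(ck^2D/(\alpha n))/24$.
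\end{remark}

\section{Extension to other norms and to local privacy}

\subsection{Attacks in $\ell_p$}

Fix $2\le p<\infty$ and let $q=p/(p-1)$. Require $\|x\|_p\le1$ and $\|w^*\|_q\le1$, and measure attacks in $\ell_p$. Let $n^{\rm rep}_p$ be the resulting sample complexity.

\begin{theorem}\label{thm:lp}
Assume Condition~\ref{cond} and $0<\rho\le\rho_0$. Then $n_p^{\rm rep}\le C(p-1)dk/(\alpha\rho^2)$. Conversely, there is $c_p>0$, depending only on $p$, such that $n_p^{\rm rep}\ge c_p\,d/(\alpha\gamma^2\rho^2)$ when $\gamma\le c_p$ and $r=\gamma/2$.
\end{theorem}

\subsection{Local differential privacy}

We return to the Euclidean setting. Each of $n$ users holds one example. A protocol has public randomness and runs for a bounded number of rounds. In each round one user, chosen on the basis of the transcript, sends a message from a finite alphabet. The law of the message depends on the transcript and on that user's example. Users may speak many times, and the output is a function of the transcript and the public randomness.

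The protocol is \emph{$\varepsilon$-locally private} if, for each value of the public randomness, changing one example changes the probability of each transcript by a factor of at most $e^\varepsilon$. Let $n^{\rm loc}$ be the least number of users for which such a protocol is accurate.

\begin{theorem}\label{thm:ldp}
Under Condition~\ref{cond} and for $0<\varepsilon\le1$,
\[
c\,\frac{k^2D}{\alpha^2\varepsilon^2}\ \le\ n^{\rm loc}\ \le\ C\,\frac{r^2d+\log(1/\alpha)}{(\gamma-r)^4\alpha^2\varepsilon^2}.
\]
The upper bound uses one bit per user and $O(nd)$ arithmetic operations.
\end{theorem}

For $r\le0.9\gamma$ and $r^2d\ge\log(1/\alpha)$, both sides are of order $r^2d/(\alpha^2\gamma^4\varepsilon^2)$.

\section{Outline of the argument for replicable learning}

\subsection{Technical propositions}

\paragraph{The hard distributions.}
Write $\R^d=\R e_0\oplus\R^m$, where $e_0$ is the first coordinate vector and $m=d-1$. For $b\ge3$ and $u\in\Sp$, let $Q_u$ be the law on $\R^m$ with density
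\[
f_u(x)=Z^{-1}\chi(\ip xu)^2\,\varphi(x-3bu),\qquad \chi(t)=\min\{1,(t-b)_+\}.
\]
The normalizer does not depend on $u$ and satisfies $1-\Phi(-b)\le Z\le1$. The ramp $\chi$ enforces $\ip xu\ge b$ while keeping the Fisher information finite.

A \emph{raw example} consists of a uniform sign $y$ and an independent $x$. With probability $\beta=10\alpha$ we draw $x\sim Q_u$, and otherwise $x$ is a blank symbol $\perp$. To convert it to an example, set
\[
(\gamma_0,\gamma_1,r_1)=
\begin{cases}
\bigl(0,\ \sqrt2\,\gamma,\ r\bigr)&\text{if }r\le0.8\gamma,\\[2pt]
\bigl(\sqrt{2r^2-\gamma^2},\ \sqrt{2(\gamma^2-r^2)},\ \sqrt{\gamma^2-r^2}\bigr)&\text{if }r>0.8\gamma,
\end{cases}
\]
and
\[
\Lambda=40\sqrt m,\qquad b=\gamma_1\Lambda,\qquad R=r_1\Lambda,\qquad \kappa=\frac{\sqrt{m-2}\,(2R+1)}{6b}.
\]
Let $z=\gamma_0e_0+x/\Lambda$ if $x\ne\perp$ and $\|x\|\le0.9\Lambda$, and let $z=e_0$ otherwise. Define $P_u$ as the law of $(yz,y)$. The conversion does not depend on $u$. For a classifier $h$, let $G_h$ be the closure of $\{u:\risk(h;P_u)\le\alpha\}$.

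\begin{proposition}\label{prop:family}
Under Condition~\ref{cond} we have $b^2\ge1600\,d/k$, \ $m/b^2\asymp k$ and $\kappa^2\asymp kD$. Moreover:
\begin{enumerate}
\item[(a)] Every $P_u$ has margin $\gamma$.
\item[(b)] For any $b\ge3$ and any unit tangent vector $a$ at $u$, \ $\int(\partial_a\sqrt{f_u})^2\le9b^2$. Consequently,
$\TV(P_u^n,P_{u'}^n)\le3b\sqrt{\beta n}\,\dist(u,u')$.
\item[(c)] Every classifier $h$ has $\sigma(G_h)\le\Phi(-\kappa)$.
\end{enumerate}
\end{proposition}

The next statement is a spherical form of the isoperimetric method of \citet{hikly}. It requires only a bound on the measure of the sets $G_h$, and it allows the failure probability to be much larger than $\rho$.

\begin{proposition}\label{prop:expand}
Let $m\ge3$. Let $(\mu_u)_{u\in\Sp}$ be probability measures, dominated by a common probability measure, with $\TV(\mu_u,\mu_{u'})\le L\dist(u,u')$. Assign to each possible output $h$ a closed set $G_h\subset\Sp$ with $\sigma(G_h)\le\Phi(-\kappa)$, where $\kappa\ge0$. Draw $u\sim\sigma$ and then $S,S'\sim\mu_u$ independently. If
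\[
\Prob(u\in G_{A(S;\omega)})\ge0.74\qquad\text{and}\qquad\Prob\bigl(A(S;\omega)\ne A(S';\omega)\bigr)\le\rho\le\rho_0,
\]
then $L\ge c\sqrt m\,\kappa/\rho$.
\end{proposition}

\paragraph{The learner.}
Put $z_i=y_ix_i$ and fix an integer $1\le M<n$. Let $v_S$ be the point of least norm in the reduced convex hull
\[
\mathcal K_S=\Bigl\{\sum_ia_iz_i:\ 0\le a_i\le1/M,\ \sum_ia_i=1\Bigr\}.
\]
This is the geometric form of the soft-margin support vector machine \citep{bennett}.

\begin{proposition}\label{prop:hull}
\begin{enumerate}
\item[(a)] For every $P$, \ $\E\|v_S-v_{S'}\|^2\le8/M$.
\item[(b)] If $P$ has margin $\gamma$, then $\|v_S\|\ge\gamma$, and a fresh $z=yx$ satisfies
$\Prob\bigl(\ip{v_S}z<\gamma\|v_S\|-4/M\bigr)\le M/n$.
\end{enumerate}
\end{proposition}

\subsection{Proof sketches}

\paragraph{Lower bound in Theorem~\ref{thm:main}.}
With the seed fixed, a replicable learner divides most of the sphere into cells, each of which has one dominant output. Different cells are at distance of order at least $1/L$ from each other. Accuracy forces a constant fraction of the measure into small cells. By isoperimetry, these cells are surrounded by shells of total measure at least of order $\min\{1,\sqrt m\kappa/L\}$, and on the shells two runs often disagree. This is Proposition~\ref{prop:expand}.

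Apply it with $\mu_u=P_u^n$ and $L=3b\sqrt{\beta n}$. Together with Proposition~\ref{prop:family}, it gives
\[
n\ \ge\ c\,\frac m{b^2}\cdot\frac{\kappa^2}{\alpha\rho^2}\ \ge\ c\,\frac{k^2D}{\alpha\rho^2}.
\]
Both propositions are proved in Appendix~\ref{app:lower}.

\paragraph{Upper bounds in Theorem~\ref{thm:main}.}
The learner draws $w\sim\N(v_S,s^2I)$ by correlated sampling. Robustness permits $s\asymp1/(k\sqrt{D_\alpha})$, replicability requires $M\ge8/(s\rho)^2$, and accuracy permits $M\asymp\alpha n$. This gives the bound with $D_\alpha$ (Appendix~\ref{app:upper}). The bound with $d/k$ is the case $p=2$ of Theorem~\ref{thm:lp}.

\paragraph{Theorem~\ref{thm:agree}.}
Total variation is too coarse for exponentially small probabilities. We compare $Q_u$ with an untruncated Gaussian and use the $\chi^2$ divergence in its place (Appendix~\ref{app:agree}).

\section{Outline of the argument for the extensions}

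For Theorem~\ref{thm:lp}, a Gibbs distribution with an $\ell_q$ regularizer replaces the Gaussian noise. \citet{gopi} used such distributions for private optimization. The lower bound reuses $Q_u$ and converts separation in $\ell_p$ to Euclidean separation by H\"older's inequality (Appendix~\ref{app:lp}).

The proof of Theorem~\ref{thm:ldp} has three steps (Appendix~\ref{app:ldp}).

\paragraph{Step 1: Fisher information.} Each user contributes a vector of norm $O(\varepsilon\beta b)$ to the score of the transcript. These contributions are orthogonal martingales, whatever the pattern of interaction.

\paragraph{Step 2: mutual information.} The logarithmic Sobolev inequality then bounds the information about $u$ by $O(n\varepsilon^2\alpha^2/k)$. Proposition~\ref{prop:family}(c) shows that $\Omega(kD)$ is needed.

\paragraph{Step 3: the protocol.} A margin perceptron with unbiased one-bit updates gives the upper bound. Its noise is charged at full norm only through the term $r\|w\|$.

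\section{Conclusion and discussion}

For large-margin halfspaces, replicability and robustness are each dimension-free, but together they cost a number of examples linear in the dimension. Nonlinear classifiers do not reduce this cost, and local privacy behaves in the same way.

We leave several points unresolved. The bounds can differ by a factor of $\log(1/\alpha)$ at very small radii. Our sample-optimal replicable learners are not efficient, because they use generic correlated sampling. The locally private bounds do not match as $r\to\gamma$. Finally, we have not treated $p<2$, $p=\infty$, or label noise.

\begin{thebibliography}{99}\small
\bibitem[Angel and Spinka(2019)]{angel} O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
\bibitem[Aras et al.(2019)]{aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.
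\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Ball et al.(1994)]{bcl} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem[Barnes et al.(2020)]{barnes} L. Barnes, W.-N. Chen, and A. \"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem[Bennett and Bredensteiner(2000)]{bennett} K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. \emph{ICML}, 2000.
\bibitem[Bhagoji et al.(2019)]{bhagoji} A. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem[Blondal et al.(2026)]{blondal} A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148, 2026.
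\bibitem[Bobkov and Ledoux(2000)]{bobkov} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 2000.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bun et al.(2023)]{bun} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem[Duchi et al.(2018)]{djw} J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{JASA}, 2018.
\bibitem[Feldman et al.(2017)]{fgv} V. Feldman, C. Guzm\'an, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
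\bibitem[Ghazi et al.(2021)]{gkmn} B. Ghazi, R. Kumar, P. Manurangsi, and T. Nguyen. Robust and private learning of halfspaces. \emph{AISTATS}, 2021.
\bibitem[Gopi et al.(2023)]{gopi} S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian. Private convex optimization in general norms. \emph{SODA}, 2023.
\bibitem[Hopkins et al.(2024)]{hikly} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem[Impagliazzo et al.(2022)]{ilps} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Kalavasis et al.(2023)]{kkmv} A. Kalavasis, A. Karbasi, S. Moran, and G. Velegkas. Statistical indistinguishability of learning algorithms. \emph{ICML}, 2023.
\bibitem[Kalavasis et al.(2024)]{kklvz} A. Kalavasis, A. Karbasi, K. G. Larsen, G. Velegkas, and F. Zhou. Replicable learning of large-margin halfspaces. \emph{ICML}, 2024.
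\bibitem[Larsen et al.(2026)]{larsen} K. G. Larsen, M. E. Mathiasen, C. Pabbaraju, and C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
\bibitem[Schmidt et al.(2018)]{schmidt} L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Madry. Adversarially robust generalization requires more data. \emph{NeurIPS}, 2018.
\bibitem[Szegedy et al.(2014)]{szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\end{thebibliography}

\appendix

\section{Technical lemmas from prior works}

For densities $f,g$, put $\Hel(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. We use the following standard facts.
\begin{itemize}
\item $\TV\le\Hel\le\sqrt{\KL}$, and $\Hel^2$ is subadditive over products.
\item $\TV(\N(v,I),\N(v',I))\le\|v-v'\|/2$.
\item $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. The function $(\log\Phi)'=\varphi/\Phi$ is positive and decreasing, and $(\varphi/\Phi)(x)\ge-x$.
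\end{itemize}

\begin{lemma}[Isoperimetry and log-Sobolev on the sphere; \citealp{bgl}, Sections 8.5 and 5.7]\label{lem:sphere}
Let $m\ge3$. For every Borel set $A\subset\Sp$ and $t>0$, and for every positive $C^1$ function $g$,
\[
\sigma(A^t)\ge\Phi\bigl(\Phi^{-1}(\sigma(A))+\sqrt{m-2}\,t\bigr),\qquad
\int g\log\frac g{\int g\,d\sigma}\,d\sigma\le\frac1{2(m-2)}\int\frac{\|\nabla g\|^2}g\,d\sigma .
\]
\end{lemma}

\begin{lemma}[Efron--Stein; \citealp{blm}, Theorem 3.1, applied to each coordinate]\label{lem:es}
Let $V(S)$ be a square-integrable function of independent variables, with values in a separable Hilbert space. Let $V_i$ be any function of all the variables except the $i$th. If $S'$ is an independent copy of $S$, then $\E\|V(S)-V(S')\|^2\le2\sum_i\E\|V-V_i\|^2$.
\end{lemma}

\begin{lemma}[Correlated sampling; \citealp{angel}]\label{lem:corr}
One random seed $\omega$ yields, for every probability density $f$ on $\R^d$, a sample $W(f)\sim f$ such that for all $f,f'$ and Borel $E$,
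\[
\Prob\bigl(W(f)=W(f')\in E\bigr)\ge\frac{\int_E\min\{f,f'\}}{\int\max\{f,f'\}}.
\]
In particular, $\Prob(W(f)\ne W(f'))\le2\TV(f,f')$.
\end{lemma}

The seed is a unit-rate Poisson process of points $(w,a,t)\in\R^d\times\R_+\times\R_+$. Among the points with $a\le f(w)$, the one with least $t$ supplies $W(f)$. The first point under the graph of $\max\{f,f'\}$ is uniformly distributed there, which gives the displayed bound.

\begin{lemma}[\citealp{bcl}; \citealp{bobkov}, Proposition 3.1]\label{lem:gibbs}
Let $2\le p<\infty$ and $\lambda>0$. Let $\mu\propto e^{-V}$ on $\R^d$, where $V-\frac\lambda2\|\cdot\|_q^2$ is finite and convex. If $\log(d\nu/d\mu)$ is Lipschitz, then
\[
\KL(\nu\|\mu)\le\frac{p-1}{2\lambda}\int\Bigl\|\nabla\log\frac{d\nu}{d\mu}\Bigr\|_p^2\,d\nu.
\]
\end{lemma}

For such a measure we also have $\E_\mu V-\min V\le d$. Indeed, $V(w)-V(w_0)\le\ip{\nabla V(w)}{w-w_0}$ by convexity, and the right side has mean $d$ by integration by parts.

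\section{Proof for Propositions~\ref{prop:family} and~\ref{prop:expand}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
In both cases of the definition,
\[
\gamma_0^2+r_1^2=r^2,\qquad \frac2k\le\gamma_1^2\le\frac{10}k,\qquad \theta\le r_1^2\le4\theta,\qquad \gamma_0\le0.1,\qquad \gamma_1\le0.15.
\]
Since $d\ge k\ge100$, it follows that $b^2\ge1600d/k$, \ $m/b^2\asymp k$ and $(2R+1)^2\asymp D$. Hence $\kappa^2\asymp kD$.

(a) We have $\|z\|\le\gamma_0+0.9\le1$, and $\ip{x/\Lambda}u\ge\gamma_1$ on the support of $Q_u$. If $r\le0.8\gamma$, take $w^*=(e_0+u)/\sqrt2$. Otherwise $\gamma_0^2+\gamma_1^2=\gamma^2$ and $\gamma_0\ge\gamma/2$, and we take $w^*=(\gamma_0e_0+\gamma_1u)/\gamma$. In each case $\ip{w^*}z\ge\gamma$ for both forms of $z$.

(b) Since $a\perp u$, for almost every $x$,
\[
\partial_a\sqrt{f_u(x)}=Z^{-1/2}\bigl(\chi'+\tfrac32b\chi\bigr)(\ip xu)\,\ip xa\sqrt{\varphi(x-3bu)}.
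\]
The square integrates to at most $Z^{-1}(1+3b/2)^2\le9b^2$. Minkowski's inequality along a geodesic gives $\Hel(f_u,f_{u'})\le3b\dist(u,u')$. The squared Hellinger distance between the laws of raw examples is $\beta\Hel(f_u,f_{u'})^2$. Subadditivity and data processing finish the proof.

(c) Let $E_\pm$ be the set of $x\in\R^m$ such that $h=\pm1$ on the closed ball of radius $r_1$ about $x/\Lambda$ inside $\R^m$. A point of $E_+$ and a point of $E_-$ are more than $2R$ apart, since otherwise the two balls would meet.

Suppose $\risk(h;P_u)\le\alpha$. Because $\gamma_0^2+r_1^2=r^2$, the example $(\gamma_0e_0+x/\Lambda,+1)$ is a robust error whenever $x\notin E_+$. Therefore
\[
Q_u\bigl(x\notin E_+,\ \|x\|\le0.9\Lambda\bigr)\le2\alpha/\beta=0.2.
\]
Under $\N(3bu,I)$, the event $\chi(\ip xu)<1$ has probability at most $\Phi(-b)\le0.01$. The event $\|x\|>0.9\Lambda$ also has probability at most $0.01$, by Markov's inequality and $3b\le0.45\Lambda$. Where $\chi=1$, the Gaussian density is at most $f_u$. So $E_+$ has Gaussian measure at least $3/4$. The same argument applies to the label $-1$. Thus, if $h$ has robust risk at most $\alpha$ on both $P_u$ and $P_{u'}$, then
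\begin{equation}\label{eq:two}
\N(3bu,I)(E_+)\ge3/4,\qquad \N(-3bu',I)(E_-)\ge3/4.
\end{equation}

Put $\Delta=3b(u+u')$, and let $e$ be the vector in the direction of $\Delta$ with length $\min\{2R,\|\Delta\|\}$. The set $E_+-e$ is disjoint from $E_-$. It therefore has measure at least $3/4$ under $\N(3bu-e,I)$ and at most $1/4$ under $\N(-3bu',I)$. These Gaussians are at total variation distance at least $1/2$, so $\|\Delta-e\|\ge1$. It follows that $\|\Delta\|\ge2R+1$.

Consequently $G_h$ and $-G_h$ are at distance at least $2t$, where $t=(2R+1)/(6b)$. Their $t$-neighborhoods are disjoint and have equal measure, so $\sigma(G_h^t)\le1/2$. Lemma~\ref{lem:sphere} now gives $\sigma(G_h)\le\Phi(-\sqrt{m-2}\,t)=\Phi(-\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expand}]
We may assume $L>0$. Fix the seed and put $\pi_h(u)=\mu_u\{S:A(S;\omega)=h\}$. Each $\pi_h$ is $L$-Lipschitz. By domination, only countably many of them are not identically zero. The disagreement probability at $u$ is
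\[
\delta(u)=1-\sum_h\pi_h(u)^2\ \ge\ 1-\sup_h\pi_h(u).
\]
Let $\delta_\omega=\int\delta\,d\sigma$. Define disjoint cells $C_h=\{\pi_h>3/4\}$, and let $U$ be the complement of their union. On $U$ we have $\delta\ge1/4$, so $\sigma(U)\le4\delta_\omega$.

Let $s_\omega$ be the probability that $u\in G_{A(S;\omega)}$ for this seed. At a point $u\in C_h$ the conditional probability is at most $\mathbf 1_{G_h}(u)+\delta(u)$. At a point of $U$ it is at most $1\le4\delta(u)$. Call a cell \emph{small} if $\sigma(C_h)\le\frac32\Phi(-\kappa)$. Every other cell has $\sigma(C_h\cap G_h)\le\frac23\sigma(C_h)$. Hence
\begin{equation}\label{eq:succ}
s_\omega\le\frac23+4\delta_\omega+\sum_{C_h\text{ small}}\sigma(C_h).
\end{equation}

Take $t=1/(4L)$. On $C_h^t$ we have $\pi_h>1/2$, so the shells $C_h^t\setminus C_h$ are pairwise disjoint subsets of $U$. Write the measure of a nonempty small cell as $\Phi(x)$. By log-concavity,
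\[
\Phi(1-\kappa)/\Phi(-\kappa)\ge\Phi(1)/\Phi(0)>3/2,
\]
so $x\le1-\kappa$. With $\tau=\min\{1,\sqrt{m-2}\,t\}$, Lemma~\ref{lem:sphere} gives
\[
\frac{\sigma(C_h^t\setminus C_h)}{\sigma(C_h)}\ \ge\ \log\frac{\Phi(x+\tau)}{\Phi(x)}\ \ge\ \tau\,\frac{\varphi(2-\kappa)}{\Phi(2-\kappa)}\ \ge\ c\tau(1+\kappa).
\]
The sum in \eqref{eq:succ} is therefore at most $4\delta_\omega/(c\tau(1+\kappa))$. Average over the seed. Since $\rho\le0.01$, we get $0.03\le4\rho/(c\tau(1+\kappa))$, that is, $\tau(1+\kappa)\le C\rho$. If $\rho_0$ is small enough, this forces $\tau<1$. Then $\tau=\sqrt{m-2}/(4L)$, and the claim follows.
\end{proof}

\section{Proof for Proposition~\ref{prop:hull} and the first upper bound in Theorem~\ref{thm:main}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
The point $v$ of least norm in a convex set $\mathcal K$ satisfies
\begin{equation}\label{eq:vi}
\ip v{x-v}\ge0\qquad\text{for all }x\in\mathcal K.
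\end{equation}
Let $S^{-i}$ be $S$ without its $i$th example. Write $v=v_S=\sum_ja_jz_j$ and $v'=v_{S^{-i}}=\sum_{j\ne i}a_j'z_j$ with feasible coefficients. Since $\sum_{j\ne i}(a_j'-a_j)=a_i$, we can choose numbers $0\le c_j\le(a_j'-a_j)_+$, for $j\ne i$, whose sum is $a_i$. Put $e=\sum_{j\ne i}c_jz_j-a_iz_i$. Then
\[
\|e\|\le2a_i,\qquad v+e\in\mathcal K_{S^{-i}},\qquad v'-e\in\mathcal K_S.
\]
Adding the two corresponding instances of \eqref{eq:vi} gives $\|v-v'\|^2\le\ip{v'-v}e$. Thus
\begin{equation}\label{eq:loo}
\|v_S-v_{S^{-i}}\|\le2a_i\le2/M.
\end{equation}
Because $\sum_ia_i^2\le1/M$, Lemma~\ref{lem:es} proves (a).

For (b), every point of $\mathcal K_S$ has inner product at least $\gamma$ with $w^*$, so $\|v_S\|\ge\gamma$. Now let $v$ be computed from $n+1$ examples. Fewer than $M$ indices have $\ip v{z_i}<\|v\|^2$, since otherwise the average of $M$ such points would violate \eqref{eq:vi}. For every other index, $\ip v{z_i}-\gamma\|v\|\ge0$. This expression is $2$-Lipschitz in $v$. By \eqref{eq:loo}, it remains at least $-4/M$ when $v$ is recomputed without the $i$th example. Exchangeability completes the proof.
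\end{proof}

\paragraph{The learner.} Set
\[
M=\lfloor\alpha n/8\rfloor,\qquad s=\frac1{32k\sqrt{D_\alpha}}.
\]
Draw $w\sim\N(v_S,s^2I)$ using Lemma~\ref{lem:corr}, and output $h_w$.

\paragraph{Accuracy.} We show that the learner is accurate whenever $M\ge16k$. Write $v=v_S$, $\hat v=v/\|v\|$ and $w=v+s\xi$. The vector $\xi$ is standard Gaussian and independent of $S$ and of a fresh $z$. Both
\[
\|w\|\le\|v\|+s\|\xi\|\qquad\text{and}\qquad\|w\|\le\|v\|+s\ip\xi{\hat v}+\frac{s^2\|\xi\|^2}{2\|v\|}
\]
hold. Also $r\le\gamma\le\|v\|$, and $(\gamma-r)\|v\|\ge1/k$. So outside the event in Proposition~\ref{prop:hull}(b),
\begin{equation}\label{eq:slack}
\ip wz-r\|w\|\ \ge\ \frac1k-\frac4M-s|\ip\xi z|-s|\ip\xi{\hat v}|-\min\Bigl\{rs\|\xi\|,\frac{s^2\|\xi\|^2}2\Bigr\}.
\end{equation}
By Gaussian concentration, except with probability $5e^{-8D_\alpha}\le\alpha/8$,
\[
|\ip\xi z|\le4\sqrt{D_\alpha},\qquad|\ip\xi{\hat v}|\le4\sqrt{D_\alpha},\qquad\sqrt\theta\,\|\xi\|\le\sqrt{\theta d}+4\sqrt{D_\alpha}\le5\sqrt{D_\alpha}.
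\]
In that case each linear term in \eqref{eq:slack} is at most $1/(8k)$, and $\sqrt\theta\,s\|\xi\|\le1/(4k)$. The minimum is then at most $1/(4k)$: use its first entry if $\theta=r^2$ and its second if $\theta=1/k$. So the right side of \eqref{eq:slack} is positive. Hence $\E\risk(h_w;P)\le M/n+\alpha/8\le\alpha/4$, and Markov's inequality gives accuracy.

\paragraph{Replicability.} For every $P$, Lemma~\ref{lem:corr} and Proposition~\ref{prop:hull}(a) bound the disagreement probability by
\[
\E\|v_S-v_{S'}\|/s\le\sqrt{8/M}/s.
\]
If $n\ge Ck^2D_\alpha/(\alpha\rho^2)$, this is at most $\rho$, and also $M\ge16k$. \qed

\section{Proof for Theorem~\ref{thm:agree}}\label{app:agree}

\paragraph{Lower bound on $\Agr(n)$.}
Use the learner of Appendix~\ref{app:upper}. It is accurate, since $M\ge16k$ for large $C_1$. Let $E=\{w:\risk(h_w;P)\le\alpha\}$. By Markov's inequality, $\N(v_S,s^2I)(E)\ge1/2$ with probability at least $1/2$, and $\|v_S-v_{S'}\|^2\le32/M$ with probability at least $3/4$. Both events hold with probability at least $1/4$.

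Condition on such a pair of samples. Let $f,f'$ be the two Gaussian densities and put $t=\|v_S-v_{S'}\|/s$. Under $f$, the ratio $f'/f$ equals $e^{tg-t^2/2}$ for a standard Gaussian $g$. Since $\Prob(g<-1)<1/6$,
\[
\int_E\min\{f,f'\}\ge\tfrac13e^{-t-t^2/2}\ge\tfrac13e^{-1/2-t^2}.
\]
Lemma~\ref{lem:corr} now gives $\Agr(n)\ge\frac1{40}\exp(-32/(Ms^2))$, which is the stated bound.

\paragraph{Upper bound on $\Agr(n)$.}
We may assume $\alpha n\le k^2D$, since otherwise the bound exceeds $1$ for $c\le1$. Let $\tilde P_u$ be the law of a raw example. Because $Q_u\le Z^{-1}\N(3bu,I)$, we have
\[
\tilde P_u\le(1-\beta+\beta/Z)\,\bar P_u,
\]
where $\bar P_u$ is the law of a raw example with $\N(3bu,I)$ in place of $Q_u$ and with a mixing weight $\bar\beta\le2\beta$ that does not depend on $u$. We have $1/Z-1\le e^{-b^2/2}$, \ $b^2\ge1600d/k$, \ $\alpha n\le2kd$ and $d/k\ge\log k$. Therefore
\[
(1-\beta+\beta/Z)^{2n}\le\exp\bigl(40kd\,e^{-800d/k}\bigr)\le e.
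\]
Fix a learner and a seed, and let $\pi_h(u)$ be the probability of output $h$ when the raw examples come from $\bar P_u$. Averaged over $u\sim\sigma$, the probability under $P_u$ of agreeing on a classifier of robust risk at most $\alpha$ is at most
\begin{equation}\label{eq:agr}
e\sum_h\int_{G_h}\pi_h^2\,d\sigma.
\end{equation}

Set
\[
N=36\beta nb^2,\qquad t=\frac{\kappa\sqrt{m-2}}{4N},\qquad\tau=\sqrt{m-2}\,t,\qquad J=\frac{\kappa^2(m-2)}{16N}\asymp\frac{k^2D}{\alpha n}.
\]
Then $3bt\asymp k\sqrt D/(\alpha n)$ and $\tau/\kappa\asymp k/(\alpha n)$, so both are at most $1$ for large $C_1$. If $\dist(u,u')\le t$, then
\[
1+\chi^2(\bar P_u\|\bar P_{u'})\le1+\bar\beta\bigl(e^{9b^2t^2}-1\bigr)\le e^{36\beta b^2t^2}.
\]
Tensorization and Cauchy--Schwarz give $\pi_h(u')\ge\pi_h(u)^2e^{-Nt^2}$.

Let $\eta=e^{-J/3}$ and $A_h=\{u\in G_h:\pi_h(u)>\eta\}$. Since $\sigma(A_h)\le\Phi(-\kappa)$ and $\tau\le\kappa$, Lemma~\ref{lem:sphere} and $(\varphi/\Phi)(x)\ge-x$ give $\sigma(A_h^t)\ge e^{\kappa\tau/2}\sigma(A_h)$. Consequently,
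\[
\int\pi_h\,d\sigma\ \ge\ \eta^2e^{-Nt^2+\kappa\tau/2}\sigma(A_h)=\eta^2e^J\sigma(A_h).
\]
Summing over $h$ yields $\sum_h\sigma(A_h)\le\eta$. Hence \eqref{eq:agr} is at most $e\bigl(\eta+\sum_h\sigma(A_h)\bigr)\le6e^{-J/3}$. Averaging over the seed completes the proof. \qed

\section{Proof for Theorem~\ref{thm:lp}}\label{app:lp}

\subsection{Upper bound}

Let $M=\lfloor\alpha n/8\rfloor$ and $\lambda=20dk$. Let $T_S(w)$ be the average of the $M$ smallest values among the $\ip w{z_i}$. This is a concave function of $w$. Define
\[
H_S(w)=\tfrac12\|w\|_q^2-T_S(w),\qquad \nu_S\propto e^{-\lambda H_S}.
\]
The learner draws $w\sim\nu_S$ using Lemma~\ref{lem:corr} and outputs $h_w$.

\paragraph{Replicability.}
For almost every $w$, the ordering of the values $\ip w{z_i}$, with ties broken by index, is locally constant. If $i$ is not among the first $M$ indices, then $T_S=T_{S^{-i}}$ near $w$. Otherwise $T_S-T_{S^{-i}}$ has gradient $(z_i-z_j)/M$, where $j$ is the $(M+1)$st index. So almost everywhere,
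\[
\sum_i\|\nabla(T_S-T_{S^{-i}})\|_p^2\le4/M.
\]
Lemma~\ref{lem:gibbs} gives $\sum_i\KL(\nu_S\|\nu_{S^{-i}})\le2\lambda(p-1)/M$. Applying Lemma~\ref{lem:es} to $\sqrt{\nu_S}\in L^2(\R^d)$, we get
\[
\E\Hel(\nu_S,\nu_{S'})^2\le4\lambda(p-1)/M.
\]
The disagreement probability is therefore at most $4\sqrt{\lambda(p-1)/M}$. This is at most $\rho$ when $n\ge C(p-1)dk/(\alpha\rho^2)$.

\paragraph{Accuracy.}
Call $z$ a \emph{violator} of $w$ if $\ip wz\le r\|w\|_q$. The robust risk of $h_w$ is at most the probability of a violator. Under margin $\gamma$ we have $\min H_S\le H_S(\gamma w^*)\le-\gamma^2/2$. By the fact stated after Lemma~\ref{lem:gibbs}, $H_S(w)-\min H_S$ has mean at most $d/\lambda=1/(20k)$. Since $\gamma^2-r^2\ge1/k$, Markov's inequality gives $H_S(w)<-r^2/2$ with probability at least $9/10$. In that case
\[
T_S(w)>\tfrac12\|w\|_q^2+\tfrac12r^2\ge r\|w\|_q,
\]
so $S$ contains fewer than $M$ violators of $w$.

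Let $w,w'$ be the outputs on $S,S'$. The sample $S'$ is independent of $w$. If $\risk(h_w;P)>\alpha$, Chernoff's bound shows that $S'$ contains at least $M$ violators of $w$, except with probability $e^{-\alpha n/8}$. Then either $w\ne w'$, or $S'$ contains at least $M$ violators of $w'$. The failure probability is thus at most $e^{-\alpha n/8}+\rho+1/10\le1/4$. \qed

\subsection{Lower bound}

On $\R^m$, write $|x|_a=m^{-1/a}\|x\|_a$, which is nondecreasing in $a$. By moment bounds and Markov's inequality, there is $K\ge1$, depending only on $p$, such that
\[
\Prob_{\xi\sim\N(0,I)}(|\xi|_p\le K)\ge0.99\qquad\text{and}\qquad\sigma(\mathcal T)\ge0.99,\quad\text{where }\mathcal T=\{u:|\sqrt m\,u|_{2p}\le K\}.
\]
Assume $\gamma\le1/(12K)$. Use the same raw examples, now with $b=4K\gamma\sqrt m\ge3$ and $\Lambda=2Km^{1/p}$. Put $z=x/\Lambda$ if $x\ne\perp$ and $\|x\|_p\le\Lambda$, and $z=e_0$ otherwise. Since $\|u\|_q\le m^{1/2-1/p}$, the vector $w^*=\frac12(e_0+u/\|u\|_q)$ certifies margin $\gamma$ for every $u$.

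For $u\in\mathcal T$ we have $|3bu|_p\le12K^2\gamma\le K$. So under $\N(3bu,I)$, the event $\|x\|_p>\Lambda$ has probability at most $0.01$. Define $E_\pm$ as before, with $\ell_p$ balls of radius $\gamma/2$. Points of $E_+$ and $E_-$ are then more than $2K\gamma$ apart in $|\cdot|_p$.

The derivation of \eqref{eq:two} applies to all $u,u'\in\mathcal T$ at which $h$ has robust risk at most $\alpha$. It shows that $E_+-3b(u+u')$ and $E_-$ both have measure at least $3/4$ under $\N(-3bu',I)$, so they intersect. Therefore $v=\sqrt m(u+u')$ satisfies $|v|_p\ge1/6$. We also have $|v|_{2p}\le2K$, and H\"older's inequality gives $|v|_p^{p-1}\le|v|_2\,|v|_{2p}^{p-2}$. Hence
\[
\|u+u'\|=|v|_2\ge6^{-(p-1)}(2K)^{-(p-2)}=:2t_p.
\]
As in Proposition~\ref{prop:family}(c), the closure of the set of such $u$ has measure at most $\Phi(-t_p\sqrt{m-2})$. For an accurate learner, a uniform $u$ lies in the set attached to the output with probability at least $0.75-0.01$. Proposition~\ref{prop:expand}, with $L=3b\sqrt{\beta n}$, gives $b\sqrt{\beta n}\ge ct_pm/\rho$. This is $n\ge c_pd/(\alpha\gamma^2\rho^2)$. \qed

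\section{Proof for Theorem~\ref{thm:ldp}}\label{app:ldp}

\paragraph{Step 1: Fisher information.}
Let the users' examples come from $P_u$, and fix the public randomness. Given raw examples $\zeta_1,\dots,\zeta_n$, a transcript $\Pi$ has probability $\prod_i\ell_i(\Pi,\zeta_i)$, where $\ell_i$ is the product of the probabilities of the messages of user $i$. Discard the transcripts that are impossible for all inputs. For the others, privacy gives
\[
0<\sup_\zeta\ell_i(\Pi,\zeta)\le e^\varepsilon\inf_\zeta\ell_i(\Pi,\zeta).
\]
The likelihood is $\pi_\Pi(u)=\prod_iF_i(\Pi,u)$, where $F_i(\Pi,u)=\E_u\ell_i(\Pi,\zeta)$. By dominated convergence, each $F_i$ is $C^1$ in $u$.

Let $a$ be a unit tangent vector. We have $\int\partial_af_u=0$, and $\int|\partial_af_u|\le6b$ by Proposition~\ref{prop:family}(b) and Cauchy--Schwarz. Only a part of mass $\beta$ of the raw law depends on $u$. Subtracting $\inf\ell_i$ from $\ell_i$ before differentiating gives
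\[
|\partial_aF_i|\le6b\beta(e^\varepsilon-1)\inf\ell_i\le12b\beta\varepsilon F_i.
\]
Thus $\|\nabla\log F_i\|\le12b\beta\varepsilon$.

Let $V_{i,j}$ be $\nabla\log F_i$ computed from the first $j$ messages, so that $V_{i,0}=0$. In round $j$ only the speaker's vector changes. The change equals the gradient of the conditional log-probability of the new message, which has conditional mean zero. So the processes $V_{i,\cdot}$ are martingales, and no two of them move in the same round. They are therefore orthogonal, and
\[
\E_u\|\nabla\log\pi_\Pi(u)\|^2=\sum_i\E_u\|\nabla\log F_i\|^2\le144\,nb^2\beta^2\varepsilon^2.
\]

\paragraph{Step 2: mutual information.}
Draw $u\sim\sigma$. Apply the second inequality of Lemma~\ref{lem:sphere} to each $\pi_\Pi$, sum over $\Pi$, and average over the public randomness $\omega$. This gives
\[
I(u;\Pi,\omega)\le\frac{72\,nb^2\beta^2\varepsilon^2}{m-2}\le\frac{Cn\alpha^2\varepsilon^2}k.
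\]
Let $h$ be the output. The event $u\in G_h$ has probability at least $3/4$. If $u$ were independent of $(\Pi,\omega)$, it would have probability at most $\Phi(-\kappa)\le\frac12e^{-\kappa^2/2}$. By data processing for relative entropy, and by Pinsker's inequality,
\[
I(u;\Pi,\omega)\ge\max\bigl\{\tfrac18,\ \tfrac38\kappa^2-\log2\bigr\}\ge c\kappa^2\ge ckD.
\]
The two displays prove the lower bound.

\paragraph{Step 3: the protocol.}
We combine a noisy margin perceptron, as in \citet{gkmn}, with a Gaussian variant of the randomizer of \citet{djw}. Put $\varepsilon'=\tanh(\varepsilon/2)\ge\varepsilon/3$ and $w_1=0$. In round $t$, let $g_t\sim\N(0,I_d)$ be public. User $t$ computes
\[
z_t=y_tx_t,\qquad I_t=\mathbf 1\{\ip{w_t}{z_t}\le r\|w_t\|\},
\]
and sends a sign $s_t$ with mean $\varepsilon'I_t\|z_t\|\sign\ip{g_t}{z_t}$. The update is
\[
w_{t+1}=w_t+\frac{\sqrt{\pi/2}}{\varepsilon'}\,s_tg_t.
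\]
The output is $h_{w_t}$ for a uniformly random $t\le n$. The protocol is private because $(1+\varepsilon')/(1-\varepsilon')=e^\varepsilon$. Its expected robust risk is at most $\E U/n$, where $U=\sum_tI_t$.

Given $z_t$ and the past, the increment of $w_t$ has mean $I_tz_t$. Write $w_t=v_t+\xi_t$, where $v_t=\sum_{j<t}I_jz_j$ and $\xi_t$ is a martingale. The projection of $s_tg_t$ on any fixed unit vector has the absolute value of a standard Gaussian. Moreover $z_t$ is independent of $\xi_t$. Hence, for some $\Sigma\asymp\sqrt n/\varepsilon$ with $\Sigma\ge1$, martingale concentration and Doob's inequality give
\begin{equation}\label{eq:noise}
\Prob\bigl(|\ip{\xi_t}{z_t}|>x\bigr)\le2e^{-x^2/(2\Sigma^2)},\qquad\E\,\Xi\le\Sigma\sqrt d,\quad\text{where }\Xi=\max_t\|\xi_t\|.
\end{equation}

Put $B_t=r\Xi+|\ip{\xi_t}{z_t}|+\frac12$. The definition of $I_t$ gives
\[
\|v_{t+1}\|^2-\|v_t\|^2\le2I_t(r\|v_t\|+B_t).
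\]
For any $a>0$, concavity of the square root shows that $(\|v_t\|^2+a^2)^{1/2}$ grows by at most $I_t(r+B_t/a)$ in round $t$. Since $\|v_{n+1}\|\ge\ip{w^*}{v_{n+1}}\ge\gamma U$, we obtain
\[
(\gamma-r)U\le a+\frac1a\sum_tI_tB_t.
\]
This holds for all $a$ on every sample path, so $(\gamma-r)^2U^2\le4\sum_tI_tB_t$.

Let $\tau=\Sigma\sqrt{2\log(1/\alpha)}$ and $Y=\sum_t(|\ip{\xi_t}{z_t}|-\tau)_+$. Then $\sum_tI_tB_t\le U(r\Xi+\tau+\frac12)+Y$, and $\E Y\le3n\alpha\Sigma$ by \eqref{eq:noise}. Solving the quadratic inequality gives
\[
U\le\frac{4(r\Xi+\tau+\frac12)}{(\gamma-r)^2}+\frac{2\sqrt Y}{\gamma-r}.
\]
Taking expectations,
\[
\E U\le X+2\sqrt{\alpha nX},\qquad\text{where }X=\frac{C\sqrt{n\,(r^2d+\log(1/\alpha))}}{\varepsilon(\gamma-r)^2}.
\]
At the sample size stated in the theorem, $X\le\alpha n/100$. The expected robust risk is then at most $\alpha/4$, and Markov's inequality gives accuracy. \qed

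\end{document}
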